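# Reversing and Joining Hierarchical Tree Embeddings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The hybrid partitioning of Ahanchi, Andoni, Hajiaghayi, Knittel, and Zhong [1] embeds Euclidean data into a random hierarchically well-separated tree (HST). It partitions $r$ buckets of coordinates separately and joins them by intersection. We ask whether the passage to HSTs can be reversed, and what the join must cost when the buckets are arbitrary finite metric spaces.

We show that a finite metric that embeds into random dominating HSTs with expected distortion $D$ embeds into Euclidean space with distortion $O(D^2)$, whatever its size or aspect ratio. This bound is tight. We also show that the $\ell_2$ product of $r$ finite metrics with separation parameter $\sigma$ has separation parameter $\Theta(\min\{r\sigma,\sqrt r\,\sigma^2\})$ in the worst case. Intersection is therefore worst-case optimal up to $r=\sigma^2$ and wasteful well beyond it. For whole HST embeddings of the product, we bound the worst-case distortion between $\Omega(\min\{rD,\sqrt r D^2\})$ and $O(\min\{rD,\sqrt r D^{5/2}\})$. All lower bounds come from one lamplighter-like space built on a high-dimensional expander.

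**Keywords:** tree embeddings; random partitions; Euclidean distortion

## 1 INTRODUCTION

Two standard ways to simplify a metric are to map it into a low-dimensional Euclidean space and to map it into a random tree. Every $n$-point metric admits either simplification with distortion $O(\log n)$ [5, 14, 4, 10]. Ahanchi et al. [1] use the two in sequence: they reduce the dimension of a Euclidean point set, then embed it into an HST in a constant number of massively parallel rounds. Goranci et al. [13] later reached optimal distortion in this model with more total space.

These works go from Euclidean space to trees, and much less is known in the other direction. A single HST metric is Euclidean. However, concatenating Euclidean copies of random HSTs records the *second* moment of the tree distance, while a tree embedding controls only the first. On the $n$-point path, the expected distortion is $O(\log n)$, yet some edge always has second moment at least $n-1$. Averaging trees does give an embedding into $\ell_1$. By the theorem of Chang, Naor, and Ren [7], HST distortion $D$ therefore implies Euclidean distortion $O(D\sqrt{\log n})$. We know of no earlier bound in terms of $D$ alone.

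The same gap between first and second moments appears inside the algorithm of [1]. Its buckets are combined by a union bound, which adds separation probabilities, although the distances in the buckets add in squares. This leads to our question.

*How much Euclidean structure is implied by a guarantee on expected tree distances, or on separation probabilities?*

The answer is that the Euclidean conclusions hold at the price of squaring the parameter, and that this price is necessary.

### 1.1 Hierarchical Tree Embeddings

All metric spaces in our theorems are finite. In the trees produced by hierarchical partitioning, edge weights decrease geometrically. Up to a constant factor, their leaf distances form an *ultrametric*, that is, a metric with $\rho(x,z)\le\max\{\rho(x,y),\rho(y,z)\}$.

**Definition 1.** An *HST embedding* of $(X,d)$ with *distortion* $D\ge1$ is a random ultrametric $\rho$ on $X$ such that, for all $x,y$, we have $\rho(x,y)\ge d(x,y)$ always and $\mathbb E\rho(x,y)\le D\,d(x,y)$.

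Small $D$ does not force $X$ to be close to any single ultrametric. For example, Gartland [12] shows that $D$ is bounded on snowflakes of compact spaces of finite Nagata dimension. See also Aliaga and Medina [2] for connections with metric dimensions.

A single level of a hierarchy is described by the following notion [4].

**Definition 2.** A partition is *$S$-bounded* if its parts have diameter at most $S$. A metric $(X,d)$ is *$\sigma$-separable*, for $\sigma\ge1$, if for every $S>0$ it has a random $S$-bounded partition that separates each pair $x,y$ with probability at most $\sigma d(x,y)/S$.

### 1.2 Hybrid Partitioning as a Join

The *product* of buckets $X_1,\dots,X_r$ is $X_1\times\dots\times X_r$ with $d(x,y)^2=\sum_i d(x_i,y_i)^2$. Hybrid partitioning takes an $S$-bounded partition of each bucket and intersects them. The result is $S\sqrt r$-bounded. If the buckets are $\sigma$-separable, it separates $x,y$ with probability at most

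$$\sum_i\frac{\sigma d(x_i,y_i)}{S}\le r\sigma\cdot\frac{d(x,y)}{S\sqrt r}.\tag{1}$$

So the product is $r\sigma$-separable. This is the general bound that we know from the literature (see Naor [22]). Splitting coordinates into blocks is also the basis of a recent fast decomposition algorithm [19].

For Euclidean buckets of total dimension $m$, ball partitioning [8] gives $\sigma=O(\sqrt{m/r})$. Then (1) gives $O(\sqrt{mr})$, as in [1, Lemma 1], while the whole space is $O(\sqrt m)$-separable. Here the right cost is $\sqrt r\,\sigma$, and one might expect a better join to achieve this for all buckets. We show that none does.

### 1.3 Our Contributions

Our first result reverses the tree embedding.

**Theorem 1.** *A finite metric with an HST embedding of distortion $D$ embeds into Euclidean space with distortion at most $68D^2$.*

The next two results concern joins, first of one level and then of a whole hierarchy. They are existence statements, and we claim no round or time bounds for them.

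**Theorem 2.** *The product of $r$ finite $\sigma$-separable metrics is $\min\{r\sigma,\,48\sqrt r\,\sigma^2\}$-separable.*

**Theorem 3.** *If each of $r$ finite metrics has an HST embedding of distortion $D$, then their product has one of distortion $O(\min\{rD,\ \sqrt r\,D^{5/2}\})$.*

One family of spaces gives lower bounds for all three theorems.

**Theorem 4.** *For every power of two $b\ge2$, there is a finite metric $X$ with an HST embedding of distortion $b+1$ (so $X$ is $(b+1)$-separable) such that:*

1. *every Euclidean embedding of $X$ has distortion at least $b^2/19$;*
2. *for every $r\ge1$, if $X^r$ is $\sigma'$-separable or has an HST embedding of distortion $\sigma'$, then $\sigma'\ge\min\{rb,\sqrt r\,b^2\}/700$.*

Thus Theorems 1 and 2 are tight up to constants in all parameters. Theorem 3 is tight for $r\le D^2$. For larger $r$ it has the right dependence on $r$, but a gap of up to $\sqrt D$ remains.

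**1.3.1 Methods: Voting.** We use partitions at two scales. Each point draws a representative from its part in a fine partition, and it supports a coarse part only if the representative falls there more than half of the time. The margin of this vote is a deterministic Lipschitz function of the point. This turns rare large jumps into small changes, which can be added in squares.

Averaging over representatives is in the spirit of Lee and Naor [20]. Building Euclidean embeddings scale by scale goes back to work such as [24, 18], which assumes padded partitions and loses a factor depending on $n$. To join buckets, we take tensor products of the vote vectors and round by correlated sampling [17]. That step follows work on parallel repetition and foams [3, 16].

**1.3.2 Methods: Lamps on an Expander.** The lower bound uses matrix groups generated by many almost commuting subgroups, as in Ershov and Jaikin-Zapirain [9] and Kaufman and Oppenheim [15]. We treat the $b^2$ generating subgroups as lamps, placed $b$ to a site. As in a lamplighter group (see [23]), a lamp is cheap to change only when a pointer is at its site.

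The pointer supplies good partitions below scale $b^2$, and a random coset partition supplies them above that scale. Nevertheless, a random walk whose squared step lengths sum to only $O(b^2)$ mixes a space in which typical distances are $b^3$.

**1.3.3 Applications.** Theorem 1 removes the dependence on the number of buckets for finite datasets.

**Corollary 1.** *Let $P$ be a set of $n\ge2$ points in a product of any number of finite metrics, each with an HST embedding of distortion $D$. Then $P$ embeds into $\mathbb R^{O(\log n)}$ with distortion $O(D^2)$, and $P$ is $O(D^2\sqrt{\log n})$-separable.*

To see this, concatenate the embeddings of the buckets, apply the Johnson–Lindenstrauss lemma [14], and use ball partitioning [8].

**1.3.4 Related Lower Bounds.** Expander graphs have both Euclidean and HST distortion $\Theta(\log n)$ [21, 4, 10], so they give only a linear lower bound for Theorem 1. The restriction to HSTs in Theorem 1 is necessary, because complete binary trees have Euclidean distortion $\Omega(\sqrt{\log\log n})$ [6]. We do not know whether expected distortion $D$ into arbitrary dominating trees implies Euclidean distortion $\mathrm{poly}(D)\sqrt{\log\log n}$.

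## 2 PRELIMINARIES

A Euclidean embedding has *distortion* $L$ if, after scaling, it is non-contracting and $L$-Lipschitz. We write $\mathcal P(x)$ for the part of a partition $\mathcal P$ that contains $x$. A *dyadic* number is an integer power of two. In each nonempty subset $A$ of a metric space we fix a representative $\mathrm{rep}(A)\in A$. For self-adjoint operators, $A\preceq B$ means that $B-A$ is positive semidefinite.

Given an HST embedding of distortion $D$, let $\mathcal P_S$ be the partition into classes of the relation $\rho\le S$. It is $S$-bounded, and it separates $x,y$ with probability $p_S(x,y)=\Pr[\rho(x,y)>S]$. The dyadic numbers below $\rho$ sum to at most $2\rho$. Together with Markov's inequality, this gives

$$p_S(x,y)\le\frac{D\,d(x,y)}S,\qquad\sum_{S\text{ dyadic}}S\,p_S(x,y)\le2D\,d(x,y).\tag{2}$$

In particular, the space is $D$-separable.

## 3 VOTING AND ITS DISTORTION

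Algorithm 1 turns a random partition into a deterministic vector for each point. It uses the distributions of its two input partitions, rather than samples from them.

> **Algorithm 1** Voting
>
> **Input:** a $\sigma$-separable metric $X$ and a random $S$-bounded partition $\mathcal P$.
>
> 1. Let $\mathcal Q$ be a random $4\sigma S$-bounded partition as in Definition 2.
> 2. For each $x$, let $\mu_x$ be the distribution of $\mathrm{rep}(\mathcal P(x))$.
> 3. For $C\subseteq X$, let $\psi_C(x)=\max\{2\mu_x(C)-1,\,0\}$.
>
> **Output:** vectors $\varphi(x)$ with one coordinate $\sqrt{\Pr[\mathcal Q=Q]}\;\psi_C(x)$ for each value $Q$ of $\mathcal Q$ and each part $C\in Q$.

**Lemma 1.** *Let $p(x,y)$ be the probability that $\mathcal P$ separates $x,y$. The vectors $\varphi(x)$ are nonnegative, and:*

- *(a) $\|\varphi(x)\|\ge1/2$;*
- *(b) $\|\varphi(x)-\varphi(y)\|\le2p(x,y)$;*
- *(c) if $\varphi(x)$ and $\varphi(y)$ share a nonzero coordinate, then $d(x,y)\le6\sigma S$.*

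*Proof.* (a) Every $z$ in the support of $\mu_x$ has $d(x,z)\le S$, so $\mathcal Q$ separates it from $x$ with probability at most $1/4$. Hence $\mathbb E\,\mu_x(\mathcal Q(x))\ge3/4$. By Jensen's inequality, $\|\varphi(x)\|\ge\mathbb E\,\psi_{\mathcal Q(x)}(x)\ge1/2$.

(b) The points $x,y$ have the same representative unless $\mathcal P$ separates them. So $|\mu_x(C)-\mu_y(C)|\le p(x,y)$ for every $C$. It suffices to show, for each fixed $Q$, that

$$\sum_{C\in Q}|\psi_C(x)-\psi_C(y)|\le2p(x,y).$$

At most one part has $\psi_C(x)>0$, and likewise for $y$. If the sum has at most one nonzero term, we are done. Otherwise $\psi_C(x)>0$ and $\psi_{C'}(y)>0$ for distinct parts $C,C'$. The sum is then

$$2\big(\mu_x(C)+\mu_y(C')-1\big)\le2\big(\mu_x(C)-\mu_y(C)\big)\le2p(x,y).$$

(c) Both points are within distance $S$ of one set of diameter at most $4\sigma S$, and $4\sigma S+2S\le 6\sigma S$. $\square$

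*Proof of Theorem 1.* For dyadic $S$, let $\varphi_S$ be the output of Algorithm 1 on $\mathcal P_S$, with $\sigma=D$. For each pair $x\ne y$, there is a dyadic $S$ with $d(x,y)/2\le6DS<d(x,y)$. Let $F=\bigoplus_S S\varphi_S$, where $S$ ranges over these finitely many scales. By (b) and (2),

$$\|F(x)-F(y)\|\le\sum_S2S\,p_S(x,y)\le4D\,d(x,y).$$

At the scale chosen for $x,y$, the vectors $\varphi_S(x)$ and $\varphi_S(y)$ are orthogonal by (c). So (a) gives

$$\|F(x)-F(y)\|\ge\frac S{\sqrt2}\ge\frac{d(x,y)}{12\sqrt2\,D}.$$

The distortion is at most $48\sqrt2D^2<68D^2$. $\square$

## 4 JOINING BUCKETS

We now replace the sum in (1) by a root sum of squares. The price is a factor $O(\sigma)$ in the diameter.

**Lemma 2.** *Let $X_1,\dots,X_r$ be $\sigma$-separable. Let $\mathcal P_i$ be any random $S$-bounded partition of $X_i$, with separation probabilities $p_i$. Then the product has a random $6\sigma S\sqrt r$-bounded partition that separates $x,y$ with probability at most $8\big(\sum_ip_i(x_i,y_i)^2\big)^{1/2}$.*

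*Proof.* Apply Algorithm 1 to each bucket, and normalize its output to unit vectors $u_i=\varphi_i/\|\varphi_i\|$. For nonzero vectors $v,w$ with normalizations $\hat v,\hat w$,

$$\|v-w\|^2=(\|v\|-\|w\|)^2+\|v\|\|w\|\,\|\hat v-\hat w\|^2.$$

So Lemma 1 gives $\|u_i(x_i)-u_i(y_i)\|\le4p_i(x_i,y_i)$.

Let $u(x)=\bigotimes_iu_i(x_i)$. Inner products multiply under tensor products, and $1-\prod_i\alpha_i\le\sum_i(1-\alpha_i)$ for $\alpha_i\in[0,1]$. Therefore

$$\|u(x)-u(y)\|^2\le16\sum_ip_i(x_i,y_i)^2.$$

The squared coordinates of $u(x)$ form a probability distribution $\nu_x$ on a finite set $\Omega$. Draw independent uniform pairs $(\omega_t,\theta_t)\in\Omega\times[0,1]$. Label $x$ by the first $\omega_t$ with $\theta_t<\nu_x(\omega_t)$, and partition the product by labels.

If $x,y$ have the same label, then Lemma 1(c) applies in every bucket, which gives the diameter bound. Their labels differ only if the first pair accepted by either point is not accepted by both. This has probability

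$$\frac{\sum_\omega|\nu_x(\omega)-\nu_y(\omega)|}{\sum_\omega\max\{\nu_x(\omega),\nu_y(\omega)\}}\le\|\nu_x-\nu_y\|_1\le2\|u(x)-u(y)\|,$$

where the last step is Cauchy–Schwarz. $\square$

*Proof of Theorem 2.* The first bound is (1). For the second, given a diameter bound $W$, apply Lemma 2 with $S=W/(6\sigma\sqrt r)$ and $p_i\le\sigma d/S$. The separation probability is at most $8\sigma d(x,y)/S=48\sqrt r\,\sigma^2d(x,y)/W$. $\square$

For a whole hierarchy, different buckets may spend their budget in (2) at different scales. The next lemma confines most of each budget to $O(D)$ scales. Let $\ell=\lceil20D\rceil$ and $s_m=2^{m\ell}$, and let $I_m$ be the set of $\ell$ dyadic numbers in $[s_m,s_{m+1})$.

**Lemma 3.** *Suppose a metric has an HST embedding of distortion $D$. Then for each dyadic $S$ it has a random $3S$-bounded partition, with separation probabilities $p'_S$, such that the following holds. For all points $x,y$ and integers $m,m_0$ with $s_{m_0}\ge d(x,y)$,*

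$$\sum_{S\in I_m}S\,p'_S(x,y)\le8D\,d(x,y)\,2^{-\max\{m-m_0,0\}}.$$

The proof is in Appendix A.

*Proof of Theorem 3.* The ultrametric $\sqrt r\max_i\rho_i(x_i,y_i)$ dominates $d$. Its expectation is at most $\sqrt r\,D\sum_id(x_i,y_i)\le rD\,d(x,y)$, which gives the first bound.

For the second bound, apply Lemma 2 to the partitions of Lemma 3. For each dyadic $S$, this gives a random partition $\mathcal J_S$ of the product that is $W_S$-bounded, where $W_S=18DS\sqrt r$. Keep the finitely many scales for which some pair has $d(x,y)/2\le W_S<d(x,y)$. For $x\neq y$, set

$$\rho(x,y)=\max\{2W_S:\mathcal J_S\text{ separates }x,y\}.$$

This is an ultrametric. It dominates $d$, because the scale kept for a pair always separates that pair.

Fix $x\ne y$, and let $m_0$ be the least integer with $s_{m_0}\ge d(x,y)$. The scales $S<s_{m_0-1}$ contribute at most $36D\sqrt r\,d(x,y)$ to $\mathbb E\rho(x,y)$. For each $m\ge m_0-1$, Cauchy–Schwarz and Lemma 3 give

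$$\sum_{S\in I_m}S\Big(\sum_ip'_S(x_i,y_i)^2\Big)^{1/2}\le\sqrt\ell\,\Big(\sum_i\Big(\sum_{S\in I_m}S\,p'_S(x_i,y_i)\Big)^2\Big)^{1/2}\le8D\sqrt\ell\,d(x,y)\,2^{-\max\{m-m_0,0\}}.$$

By Lemma 2, these scales contribute at most $8\cdot36D\sqrt r$ times this quantity. Summing over $m$ gives $\mathbb E\rho(x,y)=O(\sqrt r\,D^{5/2})\,d(x,y)$. $\square$

## 5 THE LOWER BOUND

This section proves Theorem 4. Write $b=2^k$ and $M=b^2$.

We need a group with the following properties. Given subgroups $H_i$ of a finite group $\Gamma$, let $\Gamma_J$ be the subgroup generated by $\{H_i:i\in J\}$. On $L_2(\Gamma)$ with the uniform probability measure, let

$$(\Pi_Jf)(g)=\mathbb E_{h\in\Gamma_J}f(gh).$$

This is an orthogonal projection. We write $\Pi_i$ for $\Pi_{\{i\}}$.

**Lemma 4.** *There is a number $N=N(b)$, and there are arbitrarily large finite groups $\Gamma$ generated by subgroups $H_i$, $i\in\mathbb Z_M$, such that:*

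- *(a) $|\Gamma_J|\le N$ for every proper subset $J\subset\mathbb Z_M$;*
- *(b) $\sum_{i\in J}(I-\Pi_i)\succeq\frac12(I-\Pi_J)$ for every $J$;*
- *(c) $(I-\Pi_J)+(I-\Pi_{J'})\succeq(1-\frac1{2k})(I-\Pi_{J\cup J'})$ for all disjoint $J,J'$.*

These groups come from [9, 15]. Appendix B gives a self-contained proof.

### 5.1 The Space

The *sites* are $0,\dots,b-1$, and site $j$ owns the indices $jb,\dots,jb+b-1$ of $\mathbb Z_M$. Arrange the sites as the leaves of a complete binary tree. A node $v$ of height $a$ has $2^a$ sites below it. Together they own a set $J_v$ of $b2^a$ indices.

For $g\in\Gamma$, let $|g|$ be the minimum of $\sum_t|J_t|$ over all factorizations $g=g_1g_2\cdots$ with $g_t\in\Gamma_{J_t}$ and each $J_t$ a proper subset of $\mathbb Z_M$. Then $|g^{-1}g'|$ is a metric on $\Gamma$.

Let $X=\Gamma\times\{0,\dots,b-1\}$. For distinct points $x=(g,j)$ and $x'=(g',j')$, let $u(x,x')$ be the least $2^a$ such that some node $v$ of height $a$ contains $j,j'$ and has $g^{-1}g'\in\Gamma_{J_v}$. The root always qualifies, so $u\le b$. These conditions define nested equivalence relations, so $u$ is an ultrametric. The metric on $X$ is

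$$d(x,x')=\min\{b^3,\ u(x,x')+|g^{-1}g'|\}.$$

Let $\pi$ be the uniform measure on $X$. By Lemma 4(a), at most $(2^MN)^{b^3}$ elements have $|g|<b^3$. We choose $\Gamma$ so large that

$$\pi\{x:d(x,o)<b^3\}\le1/16\qquad\text{for every }o\in X.\tag{3}$$

**Lemma 5.** *$X$ has an HST embedding of distortion $b+1$.*

*Proof.* Choose $i\in\mathbb Z_M$ uniformly, and let $K_i=\Gamma_{\mathbb Z_M\setminus\{i\}}$. Define the ultrametric

$$\rho(x,x')=\max\big\{(b+1)\,u(x,x'),\ b^3\cdot\mathbf 1[g^{-1}g'\notin K_i]\big\}.$$

We first check domination. If $g^{-1}g'\notin K_i$, then $\rho\ge b^3\ge d$. Otherwise we claim that $|g^{-1}g'|\le bu$. When $u<b$, use the proper set $J_v$ of size $bu$. When $u=b$, use $\mathbb Z_M\setminus\{i\}$. Hence $d\le(b+1)u\le\rho$.

For the expectation, $g^{-1}g'\notin K_i$ only if $i$ lies in one of the sets $J_t$ of an optimal factorization. This has probability at most $|g^{-1}g'|/b^2$. So $\mathbb E\rho\le(b+1)u+b|g^{-1}g'|$. Since also $\rho\le b^3$ always, $\mathbb E\rho\le(b+1)d$. $\square$

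### 5.2 A Walk with Short Steps

Consider the continuous-time walk on $X$ with two kinds of moves.

- **Lamp moves.** For each $c\in\{0,\dots,b-1\}$, at rate $b$, replace $(g,j)$ by $(gh,j)$ with $h$ uniform in $H_{jb+c}$. The step has length at most $2$.
- **Pointer moves.** For each $a\in\{1,\dots,k\}$, at rate $w_a=(b/2^a)^{3/2}$, resample $j$ uniformly below its ancestor of height $a$. The step has length at most $2^a$.

The transition operators of these moves, $B_c$ and $A_a$, are orthogonal projections on $L_2(\pi)$. The walk has semigroup $e^{-t\mathcal L}$, where

$$\mathcal L=b\sum_c(I-B_c)+\sum_aw_a(I-A_a).$$

Using the length bounds above and summing geometric series,

$$\sum_{\text{moves}}\text{rate}\cdot\text{length}\le4b^2,\qquad\sum_{\text{moves}}\text{rate}\cdot\text{length}^2\le8b^2.\tag{4}$$

**Lemma 6.** *Every $f\in L_2(\pi)$ satisfies $\mathrm{Var}_\pi f\le21\langle f,\mathcal Lf\rangle$.*

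*Proof.* Split $\langle f,\mathcal Lf\rangle=\mathcal E_B+\mathcal E_A$ into its lamp and pointer terms. Let $f_j=f(\cdot,j)\in L_2(\Gamma)$, and let $f_v$ be the average of $f_j$ over the sites below $v$. Define

$$e_a^2=\sum_{v\text{ of height }a}\|(I-\Pi_{J_v})f_v\|^2.$$

We bound $e_a$ from the leaves upward. At the leaves, Lemma 4(b) gives

$$\mathcal E_B=\sum_{j,c}\|(I-\Pi_{jb+c})f_j\|^2\ge e_0^2/2.$$

Next apply Lemma 4(c) to $f_v$ and the two children of $v$. Sum over the nodes $v$ of height $a$ and use the triangle inequality. This gives

$$\Big(1-\frac1{2k}\Big)^{1/2}e_a\le e_{a-1}+\delta_a,\qquad\text{where}\quad\delta_a^2=\sum_{v\text{ of height }a-1}\|f_v-f_{\mathrm{parent}(v)}\|^2.$$

With $A_0=I$, we have

$$\delta_a^2=\frac{b}{2^{a-1}}\|A_{a-1}f-A_af\|^2\le\frac{2b}{2^a}\|f-A_af\|^2.$$

By Cauchy–Schwarz,

$$\Big(\sum_a\delta_a\Big)^2\le2\,\mathcal E_A\sum_a(b/2^a)^{-1/2}\le8\,\mathcal E_A.$$

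Since $(1-\frac1{2k})^k\ge\frac12$, iterating the recurrence yields

$$e_k^2\le2\big(\sqrt{2\mathcal E_B}+\sqrt{8\mathcal E_A}\big)^2\le20\langle f,\mathcal Lf\rangle.$$

At the root, $\Pi_{J_v}$ is the projection onto constants, so $\mathrm{Var}_\pi f=\|f-A_kf\|^2+e_k^2$. The first term is at most $\mathcal E_A$, because $w_k=1$. $\square$

### 5.3 Proof of Theorem 4

Lemma 5 supplies the HST embedding.

**Part 1.** Let $F$ be a non-contracting, $L$-Lipschitz Euclidean embedding. Let $x,y$ be independent uniform points. By (3),

$$\mathrm{Var}_\pi F=\tfrac12\mathbb E\|F(x)-F(y)\|^2\ge b^6/4.$$

A move with operator $P$ has $\langle F,(I-P)F\rangle\le\frac12L^2\cdot\text{length}^2$. Applying Lemma 6 to each coordinate and using (4), we get $\mathrm{Var}_\pi F\le84L^2b^2$. Hence $L\ge b^2/19$.

**Part 2.** By (2), it suffices to treat separability. Choose $x$ uniformly in $X^r$. Obtain $y$ by running the walk independently in each bucket for time $1/r$.

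By (4), each $d(x_i,y_i)$ is bounded by a compound Poisson variable with mean at most $4b^2/r$ and variance at most $8b^2/r$. Therefore

$$\mathbb E\,d(x,y)\le\big(8b^2+16b^4/r\big)^{1/2}\le3b+4b^2/\sqrt r.\tag{5}$$

Let $W=b^3\sqrt r/2$. We claim that every $W$-bounded partition separates $x,y$ with probability at least $1/50$.

Let $T=e^{-\mathcal L/r}$, let $E$ be the projection onto constants in $L_2(\pi)$, and let $\lambda=e^{-1/(21r)}$. Lemma 6 gives $0\preceq T\preceq\lambda I+(1-\lambda)E$. The $r$th tensor power of the right side resamples each bucket independently with probability $1-\lambda$.

Let $E_i$ be the projection that resamples bucket $i$. The projection that resamples a nonempty set of buckets is $\preceq E_i$ for each $i$ in that set. So, by symmetry,

$$T^{\otimes r}\preceq e^{-1/21}I+(1-e^{-1/21})\,\frac1r\sum_iE_i.\tag{6}$$

Let $C$ be a part, let $f=\mathbf 1_C$, and fix $o\in C$. Write $U_i$ for the set of points $z\in X^r$ with $d(z_i,o_i)<b^3$. By (3) and Cauchy–Schwarz, $\|E_i(f\mathbf 1_{U_i})\|\le\|f\|/4$. Thus

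$$\|E_if\|\le\|f\|/4+\|f\mathbf 1_{U_i^c}\|.$$

Since $C$ has diameter at most $W$, each of its points lies outside $U_i$ for at most $r/4$ indices $i$. Hence $\frac1r\sum_i\|f\mathbf 1_{U_i^c}\|^2\le\|f\|^2/4$. The triangle inequality now gives

$$\frac1r\sum_i\langle f,E_if\rangle=\frac1r\sum_i\|E_if\|^2\le\Big(\frac14+\frac12\Big)^2\|f\|^2.$$

Substitute this into (6) and sum over the parts. The probability that $x,y$ are separated is at least $\frac7{16}(1-e^{-1/21})\ge\frac1{50}$, as claimed.

If $X^r$ is $\sigma'$-separable, the claim implies $1/50\le\sigma'\,\mathbb E\,d(x,y)/W$. With (5),

$$\sigma'\ge\frac{b^3\sqrt r}{100\,(3b+4b^2/\sqrt r)}\ge\frac{\min\{rb,\ \sqrt r\,b^2\}}{700}.\qquad\square$$

## APPENDIX

### A Proof of Lemma 3

Define independent random maps $h_m$ as follows. Choose $S\in I_m$ uniformly, sample $\mathcal P_S$, and send each $x$ to $\mathrm{rep}(\mathcal P_S(x))$. This moves each point by at most $s_{m+1}/2$. For a pair at distance $d$,

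$$\mathbb E\,d(h_mx,h_my)\le\frac1\ell\sum_{S\in I_m}p_S(x,y)\,(d+2S).$$

By (2), this is always at most $d+4Dd/\ell\le1.2d$. If $d\le3s_m$, then $d+2S\le5S$, and the bound improves to $10Dd/\ell\le d/2$.

Let $g_m=h_{m-1}\circ h_{m-2}\circ\cdots$. All but finitely many factors are the identity, and $g_m$ moves each point by at most $s_m$.

Fix a pair at distance $d>0$, and let $\eta_m=\mathbb E\,d(g_mx,g_my)$. We always have $d(g_mx,g_my)\le d+2s_m$. Hence:

- if $s_m\le d$, then $\eta_m\le3d$;
- at the first $m$ with $s_m>d$, we have $\eta_m\le1.2\,\eta_{m-1}\le4d$;
- if $s_m\ge d$, then $\eta_{m+1}\le\eta_m/2$.

It follows that $\eta_m\le4d\cdot2^{-\max\{m-m_0,0\}}$ whenever $s_{m_0}\ge d$.

For $S\in I_m$, take the preimage under $g_m$ of an independent copy of $\mathcal P_S$. Its parts have diameter at most $S+2s_m\le3S$. By (2), $\sum_{S\in I_m}S\,p'_S(x,y)\le2D\eta_m$. $\square$

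### B Proof of Lemma 4

Fix a prime $q\ge(30Mk)^2$, and let $\varepsilon=q^{-1/2}$. Work with $M\times M$ matrices over $\mathbb F_q[t]/(t^s)$, indexed by $\mathbb Z_M$. Let $e_{ij}(\alpha)$ be the identity matrix with $\alpha$ added at position $(i,j)$. Set

$$H_i=\{e_{i,i+1}(ct):c\in\mathbb F_q\},$$

and let $\Gamma$ be the group that these generate. The subgroups $H_i$ and $H_j$ commute unless $j=i\pm1$. For distinct $i,j,l$, we have the commutator identity $[e_{ij}(\alpha),e_{jl}(\beta)]=e_{il}(\alpha\beta)$.

**Sizes.** Repeated commutators give $e_{3,2}(t^{M-1})\in\Gamma$. If $e_{1,2}(\alpha)\in\Gamma$, then taking commutators with $e_{2,3}(t)$ and then with $e_{3,2}(t^{M-1})$ gives $e_{1,2}(\alpha t^M)\in\Gamma$. So $|\Gamma|\to\infty$ as $s\to\infty$.

If $J$ omits an index, relabel cyclically so that the generators are upper triangular. Every element of $\Gamma_J$ is then unitriangular, with $(i,j)$ entry in $\mathbb F_q\,t^{j-i}$. This proves (a) with $N=q^{M^2}$.

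**Two projections.** Let $P,Q$ be orthogonal projections, and let $R$ project onto the intersection of their ranges. Then

$$\|PQ-R\|\le\theta\quad\Longrightarrow\quad(I-P)+(I-Q)\succeq(1-\theta)(I-R).\tag{7}$$

Indeed, $A=P-R$ and $B=Q-R$ are projections with $AB=PQ-R$. The operator $A+B$ has the same norm as $\begin{pmatrix}A&AB\\BA&B\end{pmatrix}$, and this norm is at most $1+\theta$. So $A+B\preceq(1+\theta)(I-R)$, which is (7).

**Neighboring subgroups.** For $j=i+1$, we claim that

$$\|\Pi_i\Pi_j-\Pi_{\{i,j\}}\|\le\varepsilon.\tag{8}$$

Let $V$ and $V'$ be the right translations by $e_{i,i+1}(t)$ and $e_{i+1,i+2}(t)$, acting on complex functions. Their commutator commutes with both and has $q$th power $I$. We check (8) on each of its eigenspaces.

On the eigenspace with eigenvalue $1$, the operators $V,V'$ commute, so $\Pi_i\Pi_j=\Pi_{\{i,j\}}$. On an eigenspace with eigenvalue $\omega\ne1$, we have $\Pi_{\{i,j\}}=0$. There, for $0<m<q$, the operator $V'^m$ maps $V$-fixed vectors to eigenvectors of $V$ with eigenvalue $\omega^{\pm m}\ne1$. Hence $\Pi_i\Pi_j\Pi_i=\Pi_i/q$ on this eigenspace, and $\|\Pi_i\Pi_j\|\le\varepsilon$ there.

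**Proof of (b).** We use a standard squaring argument (see [11]). Let $L_i=I-\Pi_i$. For neighbors $i,j$, (7) and (8) give $(L_i+L_j)^2\succeq(1-\varepsilon)(L_i+L_j)$. Equivalently,

$$L_iL_j+L_jL_i\succeq-\varepsilon(L_i+L_j).$$

All other pairs commute, so their products are positive semidefinite. Each index has two neighbors, and therefore $Z=\sum_{i\in J}L_i$ satisfies $Z^2\succeq(1-2\varepsilon)Z$. The kernel of $Z$ is the range of $\Pi_J$. So all nonzero eigenvalues of $Z$ are at least $1-2\varepsilon$, which gives (b).

**Proof of (c).** Let $T_J$ be the product of the $\Pi_i$, $i\in J$, in any order. For $j\in J$, move $L_j$ to the right in $L_jT_J$ until it meets $\Pi_j$ and the product vanishes. It passes at most two factors with which it does not commute. By (8), each of these commutators has norm at most $2\varepsilon$. Thus $\|L_jT_J\|\le4\varepsilon$, and $\|ZT_J\|\le4M\varepsilon$.

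Since $\Pi_JT_J=\Pi_J$, the eigenvalue bound for $Z$ gives

$$\|T_J-\Pi_J\|=\|(I-\Pi_J)T_J\|\le\frac{4M\varepsilon}{1-2\varepsilon}\le5M\varepsilon.$$

For disjoint $J,J'$, the operator $T_JT_{J'}$ is a product of this form for $J\cup J'$. Therefore

$$\|\Pi_J\Pi_{J'}-\Pi_{J\cup J'}\|\le15M\varepsilon\le\frac1{2k},$$

and (7) gives (c). $\square$
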